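# The Capacity of Trajectory Seriation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when noisy samples from a long, unknown curve in high dimension can be put in order. Suppose that $n$ points are drawn from a curve in $\mathbb R^d$ that spans $K$ correlation lengths and has signal-to-noise ratio $P$ and spectral density $S$. Ordering has an all-or-nothing transition at

$$\frac P2-\frac{dK}{2n}\int\log\Big(1+\frac{nP}{dK}S(\omega)\Big)d\omega=\log K .$$

Below this threshold, every estimator has Kendall's $\tau\to0$ on a Gaussian curve. Above it, $|\tau|\to1$ is attainable for every curve with this spectrum, even when the curve itself cannot be estimated. A greedy algorithm reaches the threshold in time $O(Knd)$ if it is told the first $O(n/K)$ points of the trajectory. This side information does not move the threshold, but without it low-degree polynomials can fail even at polynomially larger signal strength. For non-stationary curves on a sphere, the same algorithm is optimal up to a constant factor.

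## 1 Problem Formulation

Let $\gamma:[0,K]\to\mathbb R^d$ be an unknown curve. We observe

$$x_i=\gamma(\theta_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $\theta_i$ are uniform on $[0,K]$, the $\varepsilon_i$ are $N(0,I_d)$, and all are independent of each other and of $\gamma$. An estimator outputs an ordering of the points. Its quality is Kendall's $\tau$ between this ordering and that of the $\theta_i$, or $|\tau|$ when the direction of travel is unknown.

We study long curves, with $K\to\infty$. The unit of $\theta$ is the distance over which the curve decorrelates: $\langle\gamma(s),\gamma(t)\rangle\approx P\rho(s-t)$, where $\rho(u)=\int S(\omega)\cos(2\pi\omega u)\,d\omega$ is a fixed correlation function. Put $m=n/K$ and $\beta=mP/d$, and define the *capacity*

$$\mathcal C=\frac d{2m}\int_{\mathbb R}\big[\beta S(\omega)-\log(1+\beta S(\omega))\big]\,d\omega. \tag{2}$$

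In pseudotime analysis, something is often known about where the trajectory starts. We say that an estimator has a *root* of size $r$ if it is told which $r$ points come first, and in what order.

## 2 Overview of Related Work and Our Method

Our starting point is *Trajectory Seriation via Spectral Tangent Alignment and Global Embedding*, which we call the STAGE paper after its algorithm. It orders a point cloud by integrating tangents estimated with local PCA. Its bound on $1-\tau$ requires the norm of the noise to be below the radius of curvature, while its experiments use random Fourier curves under heavy high-dimensional noise. It also identifies an information limit: on a fixed curve, noise swaps a positive fraction of nearby pairs.

On a long curve, local swaps hardly affect $\tau$. The question is then how much noise the global order can survive.

### 2.1 Spectral and Geometric Methods

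Spectral seriation goes back to Atkins et al. (1998). Khoo et al. (2024) and Wu et al. (2026) analyze Laplacian methods for noisy samples from a curve. For noisy similarity matrices, Giraud et al. (2023) and Issartel et al. (2024) obtain optimal rates under bi-Lipschitz assumptions. These results give error bounds, and do not locate the point at which a long curve can no longer be ordered.

### 2.2 Statistical and Computational Thresholds

The closest results concern graphs with conditionally independent edges. Ding et al. (2019) find the sharp threshold for almost exact recovery of a hidden $2k$-nearest-neighbor ring when $k=o(\log n/\log\log n)$. For wider bands, Mao et al. (2024) locate the threshold up to a logarithmic factor. Mao et al. (2023) and Even et al. (2025b) prove low-degree lower bounds for related models.

For clustering $K$ Gaussians, Even et al. (2024) show that the required squared separation has order $\log K+\sqrt{dK\log K/n}$, and give evidence that it is computationally out of reach. Our threshold has the same order. To our knowledge, neither a sharp threshold for model (1) nor an efficient algorithm attaining it from a root was known.

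### 2.3 Our Approach: Following the Curve by Prediction

We predict the next position on the curve from the points already placed, and then append the points best aligned with the prediction. Each step must pick out a fraction of order $1/K$ of the sample. The best causal predictor does so with false-positive rate about $e^{-\mathcal C}$, which suffices when $\mathcal C>\log K$.

The converse uses a randomized version of the same procedure. When $\mathcal C<\log K$, it assembles a plausible trajectory out of pure noise, so the data say almost nothing about the true order.

Several ideas here have precedents.

- That a small seed can let an efficient algorithm reach an information threshold is the principle of spatial coupling (Kudekar et al., 2011).
- Greedy extension is used in shotgun assembly (Motahari et al., 2013), and propagation in geometric community detection (Gaudio & Jin, 2026).
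- The link between causal prediction and mutual information is due to Duncan (1970).
- Our converse is a sequential form of the likelihood encoder (Song et al., 2016).

## 3 The Tracking Algorithm

### 3.1 Prediction and Selection

The *tracker* has a weight function $w:[0,L]\to\mathbb R$ of bounded variation, an integer $p$, and a stopping level $b\ge-\infty$. Put $h=L/p$ and $q=\lfloor hm\rfloor$. The input is a tuple of disjoint sets $B_{1-p},\dots,B_0$ of $q$ points each, which are marked as visited. Round $k=1,2,\dots$ has two steps.

1. Compute the prediction
$$u_k=\frac1m\sum_{a=1}^pw(ah)\sum_{j\in B_{k-a}}x_j. \tag{3}$$
2. Give each unvisited point $i$ the score $\langle u_k,x_i\rangle/P$. Let the batch $B_k$ consist of the $q$ highest scorers, let $b_k$ be their lowest score, and mark them as visited.

The tracker stops, discarding the current round, if fewer than $q$ points are available or if $b_k<b$. It lists the batches in order, followed by any remaining points. The order within a batch is arbitrary. There are $O(K)$ rounds, so the running time is $O(Knd)$.

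Given a root of size $pq$, we cut it into $p$ consecutive batches and take $b=-\infty$.

### 3.2 Choice of Weights

For $f\in L^2(\mathbb R)$ let $N_\beta(f)=\|f\|^2+\beta\langle f,\rho*f\rangle$. Functions on $[0,\infty)$ are extended by zero. Put

$$G(\beta)=\beta^{-2}\int[\beta S-\log(1+\beta S)],\qquad G(0)=\tfrac12\int S^2 .$$

A stationary Gaussian process with spectral density $S$, observed in white noise at signal-to-noise ratio $\beta$, has causal mean-square error $\beta^{-1}\int\log(1+\beta S)$ (Yovits & Jackson, 1955; see also Guo et al., 2005). The linear filter with weights $\sqrt\beta\,w$ has error $1-\beta[2\langle w,\rho\rangle-N_\beta(w)]$. Hence

$$\max_{w\in L^2[0,\infty)}\big\{2\langle w,\rho\rangle-N_\beta(w)\big\}=G(\beta), \tag{4}$$

and Parseval's identity gives the case $\beta=0$. The maximizer $w_\beta$ is the Wiener filter. It satisfies

$$w_\beta+\beta\,\rho*w_\beta=\rho\ \text{ on }[0,\infty),\qquad \langle w_\beta,\rho\rangle=N_\beta(w_\beta)=G(\beta). \tag{5}$$

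The tracker uses a truncated Wiener filter, chosen in Lemma 1.

The function $G$ is continuous and positive, $\beta G(\beta)<1$, and $\beta G(\beta)\to1$ as $\beta\to\infty$. Therefore

$$2\mathcal C=P\beta G(\beta)\asymp P\min(1,\beta). \tag{6}$$

### 3.3 Ordering Without a Root

When no root is given, we search for one.

1. Fix a small $\epsilon>0$ and draw independent $\xi_i\sim N(0,I_d)$. Set $x_i'=\sqrt{1-\epsilon}\,x_i+\sqrt\epsilon\,\xi_i$ and $x_i''=\sqrt\epsilon\,x_i-\sqrt{1-\epsilon}\,\xi_i$. These two samples have independent standard noise.
2. Run the tracker on $x'$ from every possible input, with $b=-\infty$. Renumber the batches of each run as $B_0,\dots,B_N$ and put $U_k=B_{k-1}\cup B_k$. Keep the run that maximizes $T=\sum_{k=1}^N\|\sum_{i\in U_k}x_i''\|^2$.
3. Draw $k$ uniformly from $\{0,\dots,N-p-1\}$. Run the tracker on $x'$ from $(B_{k+1},\dots,B_{k+p})$ and from the reversed tuple, with the stopping level of Proposition 1. Join the two runs at their common input. Points listed twice or never are placed arbitrarily.

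## 4 Theoretical Analysis

The quantities $K,d,P$ and the curve may all depend on $n$.

**Assumption 1.** *As $n\to\infty$, we have $K\to\infty$, $m/\log K\to\infty$ and $d/\log n\to\infty$.*

**Assumption 2.** *$S$ is a bounded, even probability density with finite second moment, and $|\rho(u)|\le C_0/(1+|u|)$.*

**Assumption 3.** *With $R(s,t)=\rho(s-t)$,*

$$\max_{i,j}\big|P^{-1}\langle\gamma(\theta_i),\gamma(\theta_j)\rangle-R(\theta_i,\theta_j)\big|\to0\quad\text{in probability.} \tag{7}$$

A *Gaussian curve* has independent centered Gaussian coordinates with covariance $(P/d)\rho_n(s-t)$. Here $\rho_n(0)=1$, and on $[-K,K]$ we require $\sup|\rho_n-\rho|\to0$ and $|\rho_n(u)|\le C_0/(1+|u|)$. Gaussian curves satisfy Assumption 3, by Bernstein's inequality and a union bound.

**Theorem 1** (Main result). *Let Assumptions 1 and 2 hold.*

*(a) If $\limsup\mathcal C/\log K<1$ and $\gamma$ is a Gaussian curve, then every estimator has $\mathbb E|\tau|\to0$, even with a root of any size $o(n)$.*

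*(b) If $\liminf\mathcal C/\log K>1$ and $\gamma$ satisfies Assumption 3, then the tracker with a root of size $O(n/K)$ attains $\tau\to1$ in probability, in time $O(Knd)$.*

*(c) Under the hypotheses of (b), the estimator of Section 3.3 attains $|\tau|\to1$ in probability with no root, in time $e^{O(m\log K)}\,\mathrm{poly}(n,d)$.*

The proof is in Appendix A. The next result replaces stationarity by bounded curvature and the absence of near self-intersections, for curves on a sphere.

**Theorem 2** (Non-stationary curves). *Let Assumption 1 hold and fix $\kappa\ge2$. Let $\Gamma$ be a unit-speed $C^2$ curve from $[0,K]$ to the unit sphere of a Hilbert space, with $\|\Gamma''\|\le\kappa$ and $\|\Gamma(s)-\Gamma(t)\|\ge\min(|s-t|,1)/\kappa$. Suppose that (7) holds with $R(s,t)=\langle\Gamma(s),\Gamma(t)\rangle$, as it does for $\gamma=\sqrt P\,\Gamma$. If*

$$P\ge C(\kappa)\Big(\log K+\sqrt{dK\log K/n}\Big),$$

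*then a tracker whose weights depend only on $\kappa$ attains $\tau\to1$ in probability from a root of size at most $2n/K$. No estimator achieves this over the whole class if $C(\kappa)$ is replaced by a small enough absolute constant.*

The last result gives evidence that the root is needed for efficient computation.

**Theorem 3** (Low-degree bound without a root). *Let $\gamma$ be a Gaussian curve, and let $f(\theta_1,\dots,\theta_4)$ be bounded, with mean $0$ and variance $1$. For $D\ge8$, put*

$$\psi=C\,D^6\,\frac{P^2}d\,\max\Big(1,\frac{n\log^2K}{K^2}\Big),$$

*where $C$ depends only on $C_0$. If $\psi<1$, every polynomial $F$ in the data with degree at most $D$ and $\mathbb EF^2=1$ satisfies $(\mathbb E fF)^2\le\psi/(1-\psi)$.*

One may take $f=\operatorname{sign}((\theta_1-\theta_2)(\theta_3-\theta_4))$, which records the order up to reversal. One may also take the standardized indicator that two points are neighbors, at any scale.

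### 4.1 Interpretation of the Result

**Two regimes.** If $d\ll m\log K$, the threshold is $P\sim2\log K$. This is the classical threshold for identifying one of $K$ known orthogonal signals, so learning the curve costs nothing. If $d\gg m\log K$, the threshold is

$$P^2\sim\frac{4\,dK\log K}{n\int S^2}.$$

In both regimes $P=o(d)$, so the noise vectors are much longer than the diameter of the noiseless sample. The guarantee in the STAGE paper would require $P\gtrsim d$.

**Ordering without estimation.** In the second regime, $\beta\to0$ at the threshold. Suppose that all the $\theta_i$ were revealed. The posterior mean of a Gaussian curve at $t$ would still explain at most a fraction $(P/d)\sum_i\rho_n(t-\theta_i)^2=O(\beta)$ of its variance. The order can therefore be recovered almost perfectly when no estimate of the curve is correlated with the truth.

**The role of the root.** By parts (a) and (c), a root has no effect on the statistical threshold. By part (b), it makes that threshold attainable in polynomial time.

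## 5 Example: Random Fourier Curves

The benchmark of the STAGE paper has coordinates $\sum_{j\le J}a_j\sin(2\pi jt)+b_j\cos(2\pi jt)$ on $t\in[0,1/4]$, with independent Gaussian coefficients. Give the coefficients equal variances, put $P=\mathbb E\|\gamma(t)\|^2$, and let $J\to\infty$.

With $\theta=2Jt$ we have $K=J/2$ and $\rho_n(u)=J^{-1}\sum_j\cos(\pi ju/J)$. On $[-K,K]$ this is bounded by $\min(1,1/|u|)$ and converges uniformly to $\sin(\pi u)/(\pi u)$. So $S=\mathbf 1_{[-1/2,1/2]}$, and the threshold is

$$P-\frac{dJ}{2n}\log\Big(1+\frac{2nP}{dJ}\Big)\sim2\log J .$$

For $d=n$ and $K=\sqrt n$, it is $P\sim n^{1/4}\sqrt{2\log n}$. The tracker reaches it from a root of $O(\sqrt n)$ points. Without a root, polynomials of polylogarithmic degree fail up to $P=n^{1/2}/\mathrm{polylog}(n)$.

## 6 Discussion and Limitations

**Scope.** We assume uniform sampling and isotropic Gaussian noise. The sharp constant also uses knowledge of $\rho$, $P$ and $K$. The results are asymptotic in $K$, so they do not cover the short curves ($J=10$, with decaying variances) in the STAGE experiments.

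**Hardness.** Theorem 3 rules out one class of algorithms. It is not a proof that all polynomial-time algorithms fail without a root.

**Future work.** The behavior when $\mathcal C/\log K\to1$ is open. So is the analogue for higher-dimensional manifolds, where a growing region would replace the advancing endpoint.

## 7 Conclusion

Whether a long trajectory can be ordered is decided by comparing the capacity (2) with $\log K$. When the capacity is larger, a short root and a causal linear filter recover the order efficiently. When it is smaller, no method does better than chance on Gaussian curves.

## A Detailed Proof of Theorem 1

Write $\ell=\log K$. All $o(\cdot)$ terms are bounded by deterministic sequences, uniformly in the indices involved. For an interval $I$, let $[I]=\{i:\theta_i\in I\}$, and write $B\approx I$ if $|B\,\triangle\,[I]|=o(m)$.

Since $m/\ell\to\infty$, Chernoff's inequality and a union bound over a grid show that, with probability tending to one,

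$$|[I]|=m|I|+o(m)\quad\text{for all intervals }I\subset[0,K]\text{ with }|I|\le1. \tag{8}$$

We assume (8) throughout. In the positive results we condition on $\theta$ and $\gamma$, and also assume that the maximum in (7) is $o(1)$.

**Preliminary results.** The following three statements are proved in Appendix B.

Let $R$ be a symmetric kernel on $[0,K]^2$ that satisfies (7), with partial derivatives of order $0$, $1$ and $2$ bounded uniformly in $n$. Fix $w$ and $L$. For $t\in[L,K]$ define

$$c_t(s)=\int_0^Lw(a)R(t-a,s)\,da,$$

$$V_t=P\iint w(a)w(a')R(t-a,t-a')\,da\,da'+\frac dm\int w^2 .$$

When the tracker has reached $t$, these are the ideal score at position $s$ and the ideal value of $\|u_k\|^2$. We require, for constants $\lambda,g,\delta>0$ and all such $t$:

- **(T1)** $c_t(s)\le c_t(t)-\lambda\min(s-t,1)$ for $s\ge t$.
- **(T2)** $c_t(s)\le c_t(t)-g$ for $|s-t|\ge L$.
- **(T3)** $P^2g^2\ge2(1+\delta)\ell V_t$, and $\ell(P+d/m)=O(P^2)$.

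Fix any sequence $\eta_0\to0$. Call an input *good* if there is $t_0\in[L,K]$ such that, with $t_k=t_0+kh$, we have $|B_k\,\triangle\,[(t_{k-1},t_k]]|\le\eta_0m$ for $1-p\le k\le0$.

**Proposition 1** (Tracking). *Assume (T1)–(T3). There is $\nu>0$ such that, for every sufficiently large fixed $p$, the following holds with probability tending to one, simultaneously for all good inputs.*

*For the run with $b=-\infty$, there are $k_0\ge0$ and $t_0<\dots<t_{k_0}$ with $t_{k_0}\in(K-2h,K]$ such that $t_k-t_{k-1}=h+o(1)$ and $B_k\approx(t_{k-1},t_k]$ for $1\le k\le k_0$.*

*If $c_t(t)$ equals a constant $c_0$, the run with $b=c_0-\nu g$ completes these $k_0$ rounds and at most two more.*

**Lemma 1** (Weights). *Let $R(s,t)=\rho(s-t)$ and $\mathcal C\ge(1+2\delta)\ell$. Then (T1)–(T3) hold for some $(w,L,\lambda,g)$ in a finite list that depends only on $\rho$ and $\delta$.*

For the converse, let $\gamma$ be Gaussian and put $v=P/d$. Condition on the sorted positions $\theta_{(1)}<\dots<\theta_{(n)}$, and let $y_1,\dots,y_n$ be the observations in that order. Let $\mu_i=\mathbb E[y_i\mid y_1,\dots,y_{i-1}]$. Write $s_i$ for the variance of one coordinate of $\mu_i$, and $\chi_{ij}$ for its covariance with the same coordinate of $y_j$.

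**Lemma 2** (Prediction). *Suppose $\mathcal C\le\ell$ and $r/m\to\infty$. Uniformly in $i>r$,*

$$ds_i\le(2+o(1))\,\mathcal C,\qquad\sum_{j\ge i}(d\chi_{ij})^2=O(m\ell^4).$$

**Main argument, part (a).** Choose $\delta>0$ with $\mathcal C\le(1-3\delta)\ell$ for large $n$. Enlarging the root only helps the estimator, so assume that its size satisfies $r/m\to\infty$ and $r=o(n)$. The data $X$ then consist of $y_1,\dots,y_r$ and of $x_j=y_{\pi(j)}$ for $j>r$, where $\pi$ is an independent uniform permutation of $\{r+1,\dots,n\}$.

Fix an integer $H$ and split $\{r+1,\dots,n\}$ into $H$ consecutive blocks of nearly equal size. Let $Z$ record the block of $\pi(j)$ for every $j$. We show that the mutual information $I(Z;X)$ is $o(n)$, and then deduce the claim.

*Step 1: assembling a trajectory from noise.* Let $\phi=N(0,(1+v)I_d)$. Let $Q$ be the law under which the root has its true distribution and the other points are independent draws from $\phi$. Let $\Lambda_i$ be the conditional density of $y_i$ given $y_1,\dots,y_{i-1}$, relative to $\phi$, and put $\bar\Lambda_i=\min(\Lambda_i,K^{1-\delta})$. Let $J_i$ be the set of $j\ge i$ in the block of $i$.

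Given $Z$, the pair $(X,\pi)$ has density $\prod_{i>r}\Lambda_i(y_i)/|J_i|$ relative to $Q$ times counting measure.

Define a second law as follows. Draw $X\sim Q$. For $i=r+1,\dots,n$, choose the point of rank $i$ among the unused points that $Z$ assigns to the block of $i$, with probability proportional to $\bar\Lambda_i$. This law has density

$$\prod_{i>r}\frac{\bar\Lambda_i(y_i)}{\sum_{j\in J_i}\bar\Lambda_i(y_j)},$$

and its $X$-marginal is $Q$. We have $I(Z;X)\le\mathbb E\,\mathrm{KL}(\mathbb P_{X|Z}\|Q)$. Data processing and Jensen's inequality therefore give

$$I(Z;X)\le\sum_{i>r}\mathbb E\big(\log\Lambda_i(y_i)-(1-\delta)\ell\big)_++\sum_{i>r}\log\Big(\frac1{|J_i|}\sum_{j\in J_i}\mathbb E\bar\Lambda_i(y_j)\Big), \tag{9}$$

where expectations are under the true law.

*Step 2: the first sum.* Put $\tilde s=s_i/(1+v)$. By Lemma 2, $\tilde s=O(\ell/d)=o(1)$. Diagonalizing the quadratic form in each coordinate shows that $\log\Lambda_i(y_i)$ is distributed as

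$$-\tfrac d2\log(1-\tilde s)+W,\qquad W=\sqrt{\tilde s}\,\sum_{c=1}^d\xi_c\xi_c',$$

with independent standard normal $\xi_c,\xi_c'$. The constant term is at most $(1-2\delta)\ell$ for large $n$, and $\mathbb EW^4\le9(d\tilde s)^2=O(\ell^2)$. Each summand is thus at most $\mathbb EW^4/(\delta\ell)^3=O(1/\ell)$, and the first sum is $o(n)$.

*Step 3: the second sum.* By Mehler's formula, the factor of $\Lambda_i(y_j)$ from one coordinate is $\sum_k\tilde s^{k/2}H_k(\xi)H_k(\xi')$. Here the $H_k$ are the orthonormal Hermite polynomials, and $\xi,\xi'$ are the standardized coordinates of $\mu_i$ and $y_j$. Taking expectations gives

$$\mathbb E\Lambda_i(y_j)=\big(1-\chi_{ij}/(1+v)\big)^{-d}.$$

This is $1+o(1)$ when $d|\chi_{ij}|\le1/\ell$. By Lemma 2, only $O(m\ell^6)$ indices $j\ge i$ violate that condition. For those we use $\bar\Lambda_i\le K^{1-\delta}$. With $e_n=O(\ell^6K^{-\delta})=o(1)$, the $i$-th summand is at most

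$$\log\big(1+o(1)+e_nn/|J_i|\big)\le o(1)+\sqrt{e_nn/|J_i|}.$$

Each value of $|J_i|$ occurs at most $H$ times. So the second sum is at most $o(n)+2H\sqrt{e_n}\,n=o(n)$.

*Step 4: from information to Kendall's $\tau$.* We may assume that the estimator is deterministic. Let $\tau'$ be its Kendall coefficient on the points outside the root. Define $\bar\tau=\bar\tau(X,Z)$ in the same way, but with pairs from a common block counted as zero. Then $|\tau-\bar\tau|\le1/H+o(1)$.

If $\pi$ were independent of $X$, we would have $\bar\tau=\mathbb E[\tau'\mid X,Z]$. The number of inversions of a uniform permutation is a sum of independent variables, uniform on $\{0,\dots,j-1\}$. Hoeffding's lemma and Jensen's inequality then give $\mathbb Ee^{s|\bar\tau|}\le2e^{Cs^2/n}$ for $s>0$ under the product law.

By the Donsker–Varadhan inequality, under the true law,

$$s\,\mathbb E|\bar\tau|\le I(Z;X)+\log2+Cs^2/n .$$

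Optimizing over $s$ gives $\mathbb E|\bar\tau|\to0$. Since $H$ is arbitrary, $\mathbb E|\tau|\to0$.

**Part (b).** Choose $\delta$ with $\mathcal C\ge(1+2\delta)\ell$ for large $n$, and apply Lemma 1. By passing to finitely many subsequences, we may treat $w$ as fixed. By (8), the first $pq\le Lm$ points form a good input with $t_0=L$, for a suitable $\eta_0$. By Proposition 1, all but $O(K)\cdot o(m)=o(n)$ points belong to the batch whose interval contains them. Only $O(nm)=o(n^2)$ pairs share a batch. Hence $\tau\to1$.

**Part (c).** Since $(x-\log(1+x))/x^2$ is decreasing, the sample $x'$ has capacity at least $(1-\epsilon)^2\mathcal C$. For small $\epsilon$, Lemma 1 and Proposition 1 therefore apply to $x'$, with $(1-\epsilon)P$ in place of $P$.

We have $\rho''(0)<0$, $\rho(u)<1$ for $u\ne0$, and $\rho(u)\to0$. So we may take $p$ large enough that $3h\le1$, that $\rho$ decreases strictly on $[0,3h]$, and that $\rho(u)\le\rho(3h)$ for $u\ge3h$.

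*Step 1: intervals maximize the criterion.* For a set $U$ of $2q$ points, define its deficit

$$\Delta(U)=\Phi-m^{-2}\sum_{i,j\in U}\rho(\theta_i-\theta_j),\qquad\Phi=\iint_{[0,2h]^2}\rho(s-t)\,ds\,dt .$$

List its positions as $z_1<\dots<z_{2q}$. For $i<j$, (8) gives $z_j-z_i\ge(j-i)/m-o(1)$, and so $\rho(z_j-z_i)\le\rho((j-i)/m)+o(1)$. Summing gives $\Delta(U)\ge-o(1)$.

If $U\approx I$ with $|I|=2h$, then $\Delta(U)=o(1)$ by (8). Conversely, fix $\xi\in(0,h/2)$ and suppose that $z_{2q-\lceil\xi m\rceil}-z_{\lceil\xi m\rceil}\ge2h+\xi$. Then at least $\xi^2m^2$ pairs each lose a further $\rho(2h)-\rho(2h+\xi)>0$. Thus $\Delta(U)=o(1)$ forces all but $o(m)$ points of $U$ into an interval of length $2h+o(1)$. By (8), $U\approx I$ for some $I\subset[0,K]$ of length $2h$.

*Step 2: the selected run has small deficits.* Condition on $x'$, which fixes all the runs. For each run, (7) gives

$$\mathbb ET=\epsilon Pm^2\Big(N\Phi-\sum_k\Delta(U_k)+o(N)\Big)+2qNd .$$

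The statistic $T$ is a quadratic form in $x''$ with matrix $M\otimes I_d$, where $M=\sum_k\mathbf 1_{U_k}\mathbf 1_{U_k}^\top$. We have $\|M\|\le4q$ and $\|M\|_F^2\le8qn$. Apply the Gaussian tail bound to the part linear in the noise, and the Hanson–Wright inequality to the quadratic part. For $\xi\le1$, using (6), we get

$$\mathbb P\big(|T-\mathbb ET|>\xi nmP\big)\le4e^{-c\xi^2nP\min(1,\beta)}\le4e^{-c'\xi^2n\ell}.$$

There are at most $\binom nq^p=e^{O(n\ell/K)}$ runs, which gives the stated running time. Taking $\xi=K^{-1/3}$ shows that, with probability tending to one, $T-\mathbb ET=o(Pm^2N)$ for all runs.

By Proposition 1, the run started from the first $pq$ points has total deficit $o(N)$. Hence so does the selected run. By Step 1, all but $o(N)$ of its sets $U_k$ satisfy $U_k\approx I_k$ for an interval $I_k$ of length $2h$.

*Step 3: a random stretch is a good input.* With probability tending to one over the draw of $k$, we have $U_j\approx I_j$ for all $k+1\le j\le k+p+1$. Since $U_j\cap U_{j+1}=B_j$ has $q$ points, $I_{j+1}$ is a shift of $I_j$ by $\pm h+o(1)$. Since $U_j\cap U_{j+2}=\emptyset$, consecutive shifts have the same sign.

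So, for some deterministic $\eta_0\to0$, the tuple $(B_{k+1},\dots,B_{k+p})$ is a good input for one orientation of the curve, and the reversed tuple is good for the other. Proposition 1 holds for all good inputs at once, so it applies although this input depends on the data. Each run follows the curve to one end and stops within two further rounds. As in part (b), $|\tau|\to1$. $\square$

## B Remaining Proofs

### B.1 Proof of Proposition 1

Put $z_{ik}=\langle\varepsilon_i,u_k\rangle/\|u_k\|$ and $z^*=\sqrt{(2+\delta)\ell}$. Define $\nu$ by $1-4\nu=\sqrt{(2+\delta)/(2+2\delta)}$. A *cell* is an interval $[j,j+1)$ with $j$ an integer.

Call a set of $q$ points *$\eta$-local* if all but $\eta m$ of them lie in one interval of length $2L$. For any sequence $\eta\to0$, the number of such sets is at most

$$(K+1)\,2^{O(m)}(eK/\eta)^{\eta m}=e^{o(m\ell)}. \tag{10}$$

In particular, there are $e^{o(m\ell)}$ good inputs.

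**Step 1: noise of unvisited points.** Fix an input, a set $J$ disjoint from it, and rounds $(k_i)_{i\in J}$. We claim that

$$\mathbb P\big(\text{every }i\in J\text{ is selected in round }k_i\text{ with }|z_{ik_i}|\ge z\big)\le(2e^{-z^2/2})^{|J|}. \tag{11}$$

Consider an auxiliary run in which the points of $J$ do not compete. Each $i\in J$ is inserted into batch $k_i$, and the other places go to the best unvisited points outside $J$. If this becomes impossible, all later predictions are set to a fixed unit vector.

On the event in (11), the two runs agree through round $\max_ik_i$. In the auxiliary run, $u_k$ depends only on the points outside $J$ and on those with $k_i<k$. By successive conditioning, its variables $z_{ik_i}$ are independent standard normals. This proves (11).

The same argument, with all $k_i=k$, gives the same bound for the event that every $i\in J$ is unvisited before round $k$ and has $|z_{ik}|\ge z$.

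Now fix $\eta>0$ and consider three properties.

- **(N1)** In each round, at most $\eta m$ unvisited points have $z_{ik}\ge z^*$.
- **(N2)** In each round and each cell, at most $\eta m$ unvisited points have $|z_{ik}|\ge\eta\sqrt\ell$.
- **(N3)** In each cell, at most $\eta m$ points have $z_{ik}\ge z^*$ in the round $k$ that selects them.

There are $O(K)$ rounds, and each cell has at most $2m$ points. With $j=\lceil\eta m\rceil$, the three failure probabilities are at most

$$O(K)\binom nj(2K^{-1-\delta/2})^j,\qquad O(K^2)\,4^m(2K^{-\eta^2/2})^j,\qquad O(K)\,4^m\big(O(K)\,K^{-1-\delta/2}\big)^j .$$

Each is at most $e^{-c(\eta)m\ell}$, so a union bound covers all good inputs. We may therefore let $\eta\to0$ slowly, with $\eta\ge\eta_0$, and assume (N1)–(N3) for all good inputs. From now on, "local" means $\eta$-local.

**Step 2: noise of visited points.** For a fixed tuple of disjoint local sets, the vector $u$ in (3) is Gaussian with covariance $O(1/m)I_d$. By (T3), $\ell=O(P)$. Gaussian concentration, (10) and $n=e^{o(m\ell)}$ show that, with probability tending to one, all such tuples satisfy

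$$\max_i|\langle u-\mathbb Eu,\gamma(\theta_i)\rangle|=o(\sqrt{P\ell})=o(P),\qquad\|u\|\le(\mathbb E\|u\|^2)^{1/2}+o(\sqrt\ell). \tag{12}$$

The rest of the proof is deterministic.

**Step 3: a single round.** Say that round $k$ is *aligned at* $t\in[L,K]$ if the preceding $p$ batches are local, and if $|\theta_j-(t-ah)|\le4h$ for $j\in B_{k-a}$, $1\le a\le p$, with at most $3q$ exceptions in total. Define

$$M_k(s)=\frac1m\sum_{a=1}^pw(ah)\sum_{j\in B_{k-a}}R(\theta_j,s).$$

In an aligned round, comparison with Riemann sums gives, for large $n$,

$$\|M_k-c_t\|_\infty+\|M_k'-c_t'\|_\infty=O(h).$$

Likewise $\mathbb E\|u\|^2=V_t+O(h)(P+d/m)$ for the tuple in use. The constants in these bounds do not depend on $p$. By (T3) and (12), $z^*\|u_k\|\le(1-3\nu)Pg$ once $h$ is small. By (7) and (12), the score of point $i$ is

$$M_k(\theta_i)+z_{ik}\|u_k\|/P+o(1).$$

Call $i$ *far* if $|\theta_i-t|\ge L$, and *near* otherwise. There are a constant $h_0>0$ and a sequence $\zeta\to0$ such that, for small $h$, every aligned round has the following properties.

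- **(S1)** Every unvisited far point with $z_{ik}<z^*$ scores below $c_t(t)-\nu g$.
- **(S2)** All but $\zeta m$ unvisited near points score within $\zeta$ of $M_k(\theta_i)$.
- **(S3)** If $t\le K-2h$, then $M_k(t+2h)\ge c_t(t)-\nu g$. Moreover, $M_k(s)-M_k(s')\ge\frac\lambda2\min(s'-s,h_0)$ for $s\in[t,t+2h]$ and $s'\in[s,K]$.

Property (S1) follows from (T2), and (S2) from (N2). For (S3), condition (T1) gives $c_t'(t)\le-\lambda$. Since $c_t''$ is bounded, there is $h_0\le1$, independent of $p$, with $c_t'\le-3\lambda/4$ on $[t,t+h_0]\cap[0,K]$. Thus $M_k'\le-\lambda/2$ there. For $s'>t+h_0$, (T1) gives $M_k(s')\le c_t(t)-\lambda h_0+O(h)$, whereas $M_k(s)\ge c_t(t)-O(h)$.

We now fix $p$ large enough for these statements, with $2h\le1$. Later constants may depend on $p$, but not on the round. Enlarge $\zeta$ so that $\zeta\ge\eta+1/m$ and the error in (8) is at most $\zeta m$.

**Step 4: induction.** We show that, whenever $t=t_{k-1}\le K-2h$, there is $t_k\in[t+h/2,t+3h/2]$ with the following properties, where $C_1=3+3/\lambda$.

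1. All but $C_1\zeta m$ points of $(t,t_k]$ are visited by the end of round $k$.
2. All but $C_1\zeta m$ points of $B_k$ lie in $(t-L,t_k]$.
3. We have $b_k\ge c_t(t)-\nu g$, and every far point of $B_k$ has $z_{ik}\ge z^*$.

Suppose that these hold in all rounds before $k$. Then after each round $j$ with $0\le j<k$:

- **(U)** Only $O(\zeta m)$ points of $(t_j-L,t_j]$ are unvisited.
- **(V)** Only $O(\zeta m)$ points of $(t_j,t_j+2h]$ are visited.

For (U), the interval is covered by at most $2p+1$ intervals $(t_{j'-1},t_{j'}]$. Each is handled by property 1 or by goodness of the input.

For (V), a visited point of $(t_j,t_j+2h]$ is of one of three kinds.

- It belongs to the input. There are at most $p\eta_0m$ such points.
- It was selected in a round $j'$ with $t_{j'-1}>t_j-L$. There are at most $2p$ such rounds, and each contributes at most $C_1\zeta m$ points by property 2.
- It was far when selected. There are at most $2\eta m$ such points in total, by property 3 and (N3).

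Combining properties 1 and 2 with (U) and (V) gives

$$|B_j\,\triangle\,[(t_{j-1},t_j]]|=O(\zeta m),\qquad1\le j<k .$$

By (8), $t_j-t_{j-1}=h+O(\zeta)$. These batches are local, by property 3 and (N1). Hence round $k$ is aligned at $t$.

By (V), (S2) and (S3), more than $q$ unvisited points of $(t,t+5h/4]$ score above $M_k(t+3h/2)$. By (U), (N1) and (S1)–(S3), all but $O(\zeta m)$ of the unvisited points scoring at least $M_k(t+h/2)$ lie in $(t,t+3h/4]$, so there are fewer than $q$ of them. The cutoff $b_k$ thus lies between these two levels. Define $t_k\in[t+h/2,t+3h/2]$ by $M_k(t_k)=b_k$.

Property 3 follows from (S3) and (S1). Apart from the $\zeta m$ exceptions in (S2), unvisited points of $(t,t_k-3\zeta/\lambda]$ score above $b_k$, and near points beyond $t_k+3\zeta/\lambda$ score below $b_k$. Together with (8) and (N1), this gives properties 1 and 2 with the stated $C_1$.

The constant $C_1$ does not involve those in (U) and (V), so errors do not accumulate. The induction runs until the first $k_0$ with $t_{k_0}>K-2h$. This proves the first assertion.

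**Step 5: stopping.** Let $b=c_0-\nu g$. By property 3, the first $k_0$ rounds are completed. Put $t=t_{k_0}$ and suppose that three more are completed.

Each of the three is in turn aligned at $t$. Indeed, the earlier batches are displaced by at most $3h+o(1)$, and at most two extra batches are involved. These are local by (S1) and (N1) in their own rounds.

By (S1) and (N1), the three extra batches contain $3q-O(\zeta m)$ near points. By (U) and $t>K-2h$, only $2hm+O(\zeta m)$ near points were unvisited. This is a contradiction. $\square$

### B.2 Proof of Lemma 1

Here $c_t(s)=c(s-t)$, where $c(x)=\int w(a)\rho(a+x)\,da$, and $V_t=PN_\beta(w)/\beta$. The second half of (T3) follows from (6) and $\mathcal C\ge\ell$. By (6), the first half holds if

$$\frac{\beta g^2}{N_\beta(w)}\ge\frac{1+\delta}{1+2\delta}\,\beta G(\beta). \tag{13}$$

By compactness of $[0,\infty]$, it suffices to find, for each $\beta_0\in[0,\infty]$, weights that satisfy (T1), (T2) and (13) for all $\beta$ near $\beta_0$.

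Let $\beta_0<\infty$, put $w^*=w_{\beta_0}$, and let $c^*$ be the corresponding function $c$. Assumption 2 implies that $\rho$ and $\rho'$ are bounded and square integrable. By (5), $w^*$ is therefore Lipschitz on $[0,\infty)$, with $w^*(0)=1-\beta_0G(\beta_0)>0$.

For $x\ge0$, the shift $w^*_x=w^*(\cdot-x)$ is supported in $[0,\infty)$. By (5), its inner product with $w^*$ in the form $N_{\beta_0}$ is $\langle w_x^*,\rho\rangle=c^*(x)$. Since $N_{\beta_0}$ is shift invariant,

$$c^*(0)-c^*(x)=\tfrac12N_{\beta_0}(w^*-w_x^*)\ge\tfrac12\int_0^x(w^*)^2\ge2\lambda\min(x,1)$$

for some $\lambda>0$.

Take $w=w^*\mathbf 1_{[0,A]}$. As $A\to\infty$, the Cauchy–Schwarz inequality shows that $c-c^*$ and its derivative tend to zero uniformly. So (T1) holds for large $A$. Moreover, $c(0)$ and $N_{\beta_0}(w)$ both tend to $G(\beta_0)$.

For fixed $A$, we have $c(x)\to0$ as $|x|\to\infty$. For large $L\ge A$, (T2) therefore holds with $g$ as close to $c(0)$ as we wish. Thus $g^2/N_{\beta_0}(w)$ can be made arbitrarily close to $G(\beta_0)$, and (13) follows near $\beta_0$ by continuity.

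For $\beta_0=\infty$, use the weights for a large finite $\beta_1$, chosen so that $\beta_1g^2/N_{\beta_1}(w)\ge(1+\delta)/(1+2\delta)$. Since $\beta/N_\beta(w)$ increases with $\beta$ and $\beta G(\beta)<1$, (13) holds for all $\beta\ge\beta_1$. $\square$

### B.3 Proof of Lemma 2

Let $\Sigma_{jk}=\rho_n(\theta_{(j)}-\theta_{(k)})$. Write $\Sigma_<$ for its restriction to indices below $i$, and put $\sigma=(\Sigma_{ij})_{j<i}$. Then $\mu_i=\sum_{j<i}a_jy_j$ with $a=v(I+v\Sigma_<)^{-1}\sigma$, and

$$s_i=\|a\|^2+v\,a^\top\Sigma_<a=v^2\sigma^\top(I+v\Sigma_<)^{-1}\sigma .$$

For the first bound, pass to a subsequence with $\beta\to\beta_0\in[0,\infty]$. If $\beta_0=\infty$, then $2\mathcal C\sim P$. Also $s_i\le v$, because $\mu_i$ is a conditional expectation of $\gamma(\theta_{(i)})$. This proves the bound in that case.

If $\beta_0<\infty$, use the identity

$$ds_i=\frac{P\beta}m\min_f\big\{\|\sigma-v\Sigma_<f\|^2+vf^\top\Sigma_<f\big\},$$

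where the minimum is attained at $f=(I+v\Sigma_<)^{-1}\sigma$. Take $f_j=w(\theta_{(i)}-\theta_{(j)})$ with $w=w_{\beta_0}\mathbf 1_{[0,A]}$.

Since $r/m\to\infty$, we have $\theta_{(i)}\to\infty$. The $j$-th entry of $\sigma-v\Sigma_<f$ is $O(1/(1+\theta_{(i)}-\theta_{(j)}))$, which controls the tails of the sum. By (8), the expression in braces, divided by $m$, converges uniformly in $i$ to

$$\int_0^\infty(\rho-\beta_0\,\rho*w)^2+\beta_0\langle w,\rho*w\rangle .$$

Convolution with $\rho$ is bounded on $L^2$, since $S$ is bounded. By (5), this limit tends to $N_{\beta_0}(w_{\beta_0})=G(\beta_0)$ as $A\to\infty$. The first bound now follows from (6).

For the second bound, pad $a$ with zeros, so that $\chi_{ij}=v(\Sigma a)_j$ for $j\ge i$. Then

$$\sum_{j\ge i}\chi_{ij}^2\le v^2a^\top\Sigma^2a\le s_i\min\big(v\|\Sigma\|,\,v^2\|\Sigma\|^2\big).$$

Bounding row sums gives $\|\Sigma\|=O(m\ell)$. Hence

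$$\sum_{j\ge i}(d\chi_{ij})^2\le ds_i\cdot O(\ell^2)\,d\min(\beta,\beta^2)=ds_i\cdot O(m\ell^2)\,P\min(1,\beta).$$

This is $O(m\ell^4)$, by the first bound and (6). $\square$

### B.4 Proof of Theorem 2

Take $A=1/(2\kappa^2)$, $w=\mathbf 1_{[0,A]}$ and $L=2$. For any $s$, let $F(x)=\|\Gamma(s+x)-\Gamma(s)\|^2$, so that $F(x)\le x^2$. The curvature bound gives $F'(x)\ge2x-\kappa x^2\ge x$ on $[0,1/\kappa]$. The separation bound gives $F(x)\ge4A^2$ for $x\ge1/\kappa$. Hence, for $a\in[0,A]$ and $y\ge0$,

$$F(a+y)-F(a)\ge\min(ay,3A^2)\ge aA\min(y,1).$$

Since $R(s,s+x)=1-F(x)/2$, integrating over $a$ gives (T1) with $\lambda=A^3/4$. For $|x|\ge1$ we have $F(x)\ge2A$, which gives (T2) with $g=A^2/2$. Finally $V_t\le P+d/m$, so (T3) holds when $C(\kappa)$ is large. Proposition 1 now gives $\tau\to1$, as in Theorem 1(b).

For optimality, take $\rho(u)=e^{-u^2/2}$. This is the kernel of a unit-speed spherical curve with curvature $\sqrt3$, which satisfies the separation bound with $\kappa=2$. The corresponding Gaussian curves therefore belong to the class. If $P\le c(\ell+\sqrt{d\ell/m})$ with $c$ small, then (6) gives $\mathcal C\le\ell/2$, and Theorem 1(a) applies. $\square$

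### B.5 Proof of Theorem 3

Here the positions are random. Write the data as $Y+E$, where $Y_{ic}=\gamma_c(\theta_i)$ and $E$ has independent standard normal entries. For such a model, Theorem 2.2 of Schramm & Wein (2022) states that

$$(\mathbb EfF)^2\le\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!\,,$$

where $\kappa_\alpha$ is the joint cumulant of $f$ and $\alpha_{ic}$ copies of each $Y_{ic}$.

Following Even et al. (2025a), apply the law of total cumulance, conditioning on $\theta$. It shows that $\kappa_\alpha=0$ unless $|\alpha|=2e$ with $e\ge1$. In that case, $\kappa_\alpha$ is a sum over the pairings of entries within columns, of which there are at most $(2e)^e$. Each pairing contributes

$$v^e\operatorname{cum}\big(f,\rho_n(\theta_{i_1}-\theta_{j_1}),\dots,\rho_n(\theta_{i_e}-\theta_{j_e})\big).$$

View the pairs as the edges of a multigraph, with rows $1,\dots,4$ merged into one vertex. Let $k$ be the number of other rows that occur. If the graph is disconnected, the cumulant vanishes by independence. Otherwise $k\le e$.

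Put $\mu=\sup_s\mathbb E|\rho_n(s-\theta_1)|\le\min(1,C\ell/K)$. Expand the cumulant into products of moments over partitions. In each moment, condition on $\theta_1,\dots,\theta_4$ and integrate out the leaves of a spanning forest one at a time. This gains a factor $\mu$ for each edge of the forest.

Together the forests connect the graph, so they have at least $k$ edges. Also $\mathbb E|f|\le1$, and the absolute values of the partition coefficients sum to at most $(e+1)^e$. Thus

$$|\kappa_\alpha|\le\big(2e(e+1)v\big)^e\mu^k .$$

At most $n^kd^e(e+4)^{2e}$ multi-indices with given $e$ and $k$ admit a pairing. Each of $2e$, $e+1$ and $e+4$ is at most $D$. Therefore

$$(\mathbb EfF)^2\le\sum_{e\ge1}\sum_{k=0}^e(D^6dv^2)^e(n\mu^2)^k\le\sum_{e\ge1}\big(2D^6dv^2\max(1,n\mu^2)\big)^e\le\frac\psi{1-\psi}.\qquad\square$$
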